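\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\title{A Comon Theorem up to Band Matrices for Locally Dependent Sources}
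\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this work, we study the identifiability of linear mixtures whose sources have a dependency graph. Let $\sss$ have finite variances and dependency graph $G$, let $A$ be invertible, and let $A\sss$ have dependency graph $H$. Our main result states that if $\sss$ satisfies a local non-Gaussianity condition, then $A=NPM^{-1}$, where $P$ is a permutation matrix and $M$ and $N$ are band matrices for the distances of $G$ and $H$. The bandwidths depend only on the maximum degree of $G$ and on the radius in the condition. The condition holds, at radius $r-1$, whenever a cumulant tensor of order $r\ge3$ has a flattening of full rank. No genericity is assumed. For graphs without edges we recover Comon's identifiability theorem, and every matrix of the above form occurs once $G$ and $H$ are replaced by bounded powers. If both vectors are also locally irreducible and both graphs have bounded degree, then $P$ can be taken to be a bi-Lipschitz equivalence of $G$ and $H$, with constants independent of the number of sources.
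\end{abstract}

\maketitle

\section{Introduction}

Independent Component Analysis (ICA) recovers hidden signals from their linear mixtures. Its foundation is the theorem of Comon \cite{Comon}, which applies to every vector of independent sources with finite variances, provided that at most one of them is Gaussian. In many applications, however, each source depends on a few of the others. Neighbouring features of an image \cite{HHI} and consecutive terms of a time series are typical examples.

To make the question precise, suppose that an observed vector in $\RR^d$ has two representations $A_1\sss=A_2\yy$ with invertible mixing matrices. Then
$$\yy=A\sss,\qquad A=A_2^{-1}A_1,$$
and the identifiability problem is to describe the matrices $A$ that can occur. If $\sss$ and $\yy$ have independent non-Gaussian entries, then $A$ is a diagonal matrix times a permutation matrix. If they are partitioned into independent subvectors, there is a similar answer with blocks in place of entries \cite{Cardoso,GT}. A partition says nothing about a chain or a grid of dependencies, since it must put all the sources into one block.

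Mesters and Zwiernik \cite{MZ} replaced independence by zero restrictions on a cumulant tensor, and Ribot, Seigal and Zwiernik \cite{RSZ1,RSZ2} proved identifiability for sufficiently general pairwise mean independent sources. Garrote-L\'opez and Stephenson \cite{GS}, whose paper is our starting point, introduced the zero restrictions given by a graph of dependencies. They conjectured that, for a generic tensor on a forest whose components have at least three vertices, the only orthogonal ambiguities are signed automorphisms of the graph. Other approaches to dependent sources use conditional independence on a tree \cite{BJ} or data from several distributions \cite{XPMH,ZXNZ}. None of these works gives a counterpart of Comon's theorem for a connected dependency graph, in which non-Gaussianity takes the place of genericity.

This article has two goals. The first is to prove such a counterpart. Let $\sss$ and $\yy=A\sss$ have finite variances and dependency graphs $G$ and $H$, and suppose that the non-Gaussianity of $\sss$ can be detected in balls of radius $\rho$ (Definition \ref{def:defect}). Theorem \ref{thm:main} states that
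\begin{equation}\label{eq:intro}
A=NPM^{-1},
\end{equation}
where $P$ is a permutation matrix and $M$ and $N$ are band matrices on $G$ and $H$. The bandwidths depend only on $\rho$ and the maximum degree of $G$. For graphs of bounded degree, the ambiguity therefore has $O(d)$ parameters instead of $d^2$. The description is sharp up to the constants (Corollary \ref{cor:iff}), and $A$ itself can be dense even when it is orthogonal and both graphs are chains. For forests of bounded degree and for grids, \eqref{eq:intro} holds up to an error of rank $\varepsilon d$, with bandwidths depending on $\varepsilon$, as soon as no nonzero linear combination of the sources is Gaussian.

The second goal is to identify the graph. Theorem \ref{thm:graph} states that if $\sss$ and $\yy$ are locally irreducible and the degrees are bounded, then $P$ can be chosen to distort distances by a factor independent of $d$. Thus both halves of the conjecture in \cite{GS} have versions without genericity: diagonal matrices become quotients of band matrices, and automorphisms become bi-Lipschitz bijections. We do not address the generic conjecture itself.

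Our proofs use the Hessian of the logarithm of the characteristic function, as Yeredor \cite{Yeredor} and Theis \cite{Theis} did for ICA. For independent sources this Hessian is diagonal at every point, whereas for a connected dependency graph it is in general dense. The main new step is Proposition \ref{prop:transfer}, which shows that its local increments in one coordinate system are band matrices in the other.

The rest of the paper proceeds as follows. Section \ref{sec:model} introduces the model and the non-Gaussianity condition, and Section \ref{sec:hess} studies the Hessians. Section \ref{sec:matrix} proves \eqref{eq:intro} and gives versions for tensors, for approximate zero restrictions and for random fields. Section \ref{sec:graph} treats the identifiability of the graph.

\section{Locally Dependent Component Analysis}\label{sec:model}

In this section, we fix the model and explain what replaces the non-Gaussianity assumption of ICA. Throughout the paper, random vectors have finite variances, mixing matrices are real and invertible, and constants count as Gaussian. For $I\subseteq[d]$, we write $\RR^I$ for the space of vectors supported on $I$, and $t_I$ for the orthogonal projection of $t$ onto it.

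\subsection{The model}

\begin{defn}\label{def:graph}
A graph $G$ on $[d]$ is a \emph{dependency graph} of $\sss\in\RR^d$ if $\sss_I$ and $\sss_J$ are independent whenever $I$ and $J$ are disjoint and no edge joins them.
\end{defn}

This is the standard notion \cite{BR}, and it does not require adjacent sources to be dependent. In \cite{GS} the condition is phrased for pairs of variables, but it is the version for sets that gives the zero pattern studied there. Namely, each cumulant tensor $\kappa_r(\sss)$ that exists belongs to
$$\cV_G=\{T\in S^r(\RR^d)\mid T_{i_1\ldots i_r}=0\text{ if }\{i_1,\ldots,i_r\}\text{ induces a disconnected subgraph of }G\}.$$
Recall that $\kappa_r(A\sss)=A\bullet\kappa_r(\sss)$, where $A$ acts on every index. The \emph{slices} of $T$ are the matrices obtained by fixing its last $r-2$ indices. We call $T$ \emph{concise} if the columns of its slices span $\RR^d$, that is, if its $d\times d^{r-1}$ flattening has rank $d$.

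We denote by $\dist_G$ the graph distance, which is infinite between different components, and by $B_G(i,m)$ the closed ball of radius $m$ around $i$. We set $\vol_G(m)=\max_i|B_G(i,m)|$. If $G$ has maximum degree $\Delta$, then $\vol_G(m)\le1+\Delta+\cdots+\Delta^m$. The \emph{band matrices} on $G$ of bandwidth $m$ are the elements of
$$\cB_G(m)=\{M\in\RR^{d\times d}\mid M_{ij}=0\text{ whenever }\dist_G(i,j)>m\}.$$
For a chain these are the usual band matrices. For a graph without edges they are diagonal, whatever the value of $m$.

\subsection{Local non-Gaussianity}

Let $\psi_\sss(t)=\log\EE e^{\ii t^T\sss}$. We only evaluate $\psi_\sss$ at \emph{small} $t$, meaning in a sufficiently small ball around the origin, where it is twice continuously differentiable. If $I$ and $J$ are disjoint and no edge joins them, then
\begin{equation}\label{eq:split}
\psi_\sss(t)=\psi_\sss(t_I)+\psi_\sss(t_J)\qquad\text{for small }t\in\RR^{I\cup J}.
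\end{equation}
Define
$$D_\sss(t)=\nabla^2\psi_\sss(t)-\nabla^2\psi_\sss(0).$$
A characteristic function that agrees with a Gaussian one near the origin agrees with it everywhere. Hence $D_\sss$ vanishes near the origin exactly when $\sss$ is Gaussian. We call $u^T\sss$, with $u\neq0$, a \emph{Gaussian component} if it is Gaussian and independent of a complementary set of linear forms. In that case $D_\sss(t)u=0$ for all small $t$. Our condition excludes this identity using only local vectors $t$.

\begin{defn}\label{def:defect}
Let $\sss$ have dependency graph $G$. Let $\cS^\sss_i(m)$ be the real span of the real and imaginary parts of $D_\sss(t)$, for small $t$ supported in $B_G(i,m)$. Let $W^\sss_i(m)\subseteq\RR^d$ be the span of the columns of the matrices in $\cS^\sss_i(m)$. The \emph{Gaussian defect} of $\sss$ at radius $\rho$ is
$$g_\rho(\sss)=d-\dim\sum_{i=1}^dW^\sss_i(\rho).$$
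We say that $\sss$ is \emph{non-Gaussian at radius $\rho$} if $g_\rho(\sss)=0$.
\end{defn}

The span over $\|t\|<\varepsilon$ is finite dimensional and shrinks with $\varepsilon$, so it is the same for all small $\varepsilon$. This is the space meant in the definition. The next result bounds the defect in familiar terms.

\begin{prop}\label{prop:defect}
Let $\sss$ have dependency graph $G$.
\begin{enumerate}
\item If $G$ has no edges, then $g_0(\sss)$ is the number of Gaussian sources.
\item If $\sss$ has moments of order $r\ge3$ and $\kappa_r(\sss)$ is concise, then $g_{r-1}(\sss)=0$.
\item Suppose that $u^T\sss$ is non-Gaussian for all $u\ne0$. If deleting a vertex set $X$ leaves components that each lie in a ball of radius $\rho$, then $g_\rho(\sss)\le|X|$.
\end{enumerate}
\end{prop}

\begin{proof}
For (1), we have $D_\sss(\theta e_i)=(\psi_{s_i}''(\theta)-\psi_{s_i}''(0))e_ie_i^T$. So $W_i^\sss(0)$ is zero if $s_i$ is Gaussian, and is $\RR e_i$ otherwise.

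For (2), consider a nonzero slice of $\kappa_r(\sss)$ with fixed indices $j_3,\ldots,j_r$. Since $\kappa_r(\sss)\in\cV_G$, these indices lie in $B_G(j_3,r-1)$. The slice equals $\ii^{-r}\partial_{j_3}\cdots\partial_{j_r}D_\sss(0)$, so it belongs to $\cS^\sss_{j_3}(r-1)$. The columns of these slices span $\RR^d$.

For (3), suppose that $g_\rho(\sss)>|X|$. Then some $u\ne0$ is orthogonal to all $W_i^\sss(\rho)$ and vanishes on $X$. Choose a remaining component $I$ with $u_I\neq0$. By \eqref{eq:split},
$$\psi_\sss(\theta u_I+\theta'u)=\psi_\sss((\theta+\theta')u_I)+\psi_\sss(\theta'(u-u_I)).$$
Taking the mixed derivative at $\theta'=0$ gives $u_I^TD_\sss(\theta u_I)u_I=u_I^TD_\sss(\theta u_I)u$. The right side is zero because $I$ lies in a ball of radius $\rho$. Thus $\psi_\sss(\theta u_I)$ is quadratic near $\theta=0$, and $u_I^T\sss$ is Gaussian, a contradiction.
\end{proof}

\section{Hessians and Dependency Graphs}\label{sec:hess}

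In this section, we compare the spaces of Definition \ref{def:defect} for $\sss$ and for $\yy=A\sss$. Since $\psi_\yy(\tau)=\psi_\sss(A^T\tau)$, we have
\begin{equation}\label{eq:change}
D_\yy(A^{-T}t)=AD_\sss(t)A^T.
\end{equation}
Even when $t$ has small support, $A^{-T}t$ may have no zero entry, and then \eqref{eq:split} says nothing about the left side. Nevertheless, the following holds.

\begin{prop}\label{prop:transfer}
Let $\sss$ and $\yy=A\sss$ have dependency graphs $G$ and $H$. Let $m\ge0$ and $n=\vol_G(m+3)$. Then, for all $i,k\in[d]$ and $S\in\cS^\sss_i(m)$,
$$ASA^Te_k\in W^\yy_k(4n+4).$$
\end{prop}

The idea is to modify $t$ far from its support, so that $A^{-T}t$ vanishes on a shell around $k$. We need two lemmas, and we give the proof after them. The first lemma shows that such a modification does not affect the increments of $D_\sss$.

\begin{lem}\label{lem:local}
Let $\sss$ have dependency graph $G$, and let $t,t'$ be small.
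\begin{enumerate}
\item If $\dist_G(a,\supp t)\ge3$, then row $a$ and column $a$ of $D_\sss(t)$ vanish. In particular, $W_i^\sss(m)\subseteq\RR^{B_G(i,m+2)}$.
\item If $\dist_G(\supp t,\supp t')\ge4$, then $D_\sss(t+t')=D_\sss(t)+D_\sss(t')$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix an entry $(a,b)$, and let $x\in\RR^{\{a,b\}}$ be small.

For (1), the component $C$ of $a$ in the subgraph induced by $\supp t\cup\{a,b\}$ does not meet $\supp t$. Hence $\psi_\sss(t+x)=\psi_\sss(x_C)+\psi_\sss(t+x-x_C)$. The last term does not involve $x_a$, so $\partial_a\partial_b\psi_\sss(t)=\partial_a\partial_b\psi_\sss(0)$.

For (2), every path between the two supports has at least three vertices outside them. So no component of the subgraph induced by $\supp t\cup\supp t'\cup\{a,b\}$ meets both supports. Splitting each term by \eqref{eq:split} gives
$$\psi_\sss(t+t'+x)+\psi_\sss(x)=\psi_\sss(t+x)+\psi_\sss(t'+x).$$
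We conclude by applying $\partial_a\partial_b$ at $x=0$.
\end{proof}

The second lemma says that a thick shell of zeros still separates its inside from its outside, to first order, after an arbitrary perturbation.

\begin{lem}\label{lem:shell}
Let $\yy$ have dependency graph $H$. Fix $k\in[d]$ and $j\ge1$, and put $B=B_H(k,4j)$ and $Y=B\setminus B_H(k,4j-4)$. Let $\tau$ be small with $\tau_Y=0$, let $v\in\RR^d$, and put $\tau(h)=\tau+hv$. Then, for every $l\in[d]$, the difference
$$D_\yy(\tau(h))_{lk}-D_\yy(\tau(h)_B)_{lk}$$
vanishes at $h=0$ and is $o(h)$ as $h\to0$.
\end{lem}

\begin{proof}
Choose $p\in\{4j-3,4j-1\}$ with $\dist_H(k,l)\notin\{p,p+1\}$. Let $L_0,L_1,L_2,L_3$ be the sets of vertices whose distance from $k$ is less than $p$, equal to $p$, equal to $p+1$, and greater than $p+1$, respectively. Then $k\in L_0$, $l\in L_0\cup L_3$ and $L_1\cup L_2\subseteq Y$. We claim that
\begin{equation}\label{eq:claim}
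\partial_k\partial_l\psi_\yy(\tau(h))=
\begin{cases}
\partial_k\partial_l\psi_\yy(\tau(h)_{L_0\cup L_1})+o(h)&\text{if }l\in L_0,\\
o(h)&\text{if }l\in L_3,
\end{cases}
\end{equation}
with errors that vanish at $h=0$. Since $L_0\cup L_1\subseteq B$, the lemma follows by applying \eqref{eq:claim} to $(\tau,v)$ and to $(\tau_B,v_B)$ and subtracting.

For $a,b\in\{0,1\}$, let $\mu_{ab}=\EE[y_k^ay_l^be^{\ii\tau(h)^T\yy}]$. Then $\mu_{00}$ is close to $1$, and
\begin{equation}\label{eq:quot}
\partial_k\partial_l\psi_\yy(\tau(h))=\frac{\mu_{10}\mu_{01}-\mu_{11}\mu_{00}}{\mu_{00}^2}.
\end{equation}
Write the integrand of $\mu_{ab}$ as $F_0F_1F_2F_3$, where $F_c$ collects the factors that involve $\yy_{L_c}$. For $c=1,2$ we have $F_c=1+\xi_c$, where $\xi_c=e^{\ii hv_{L_c}^T\yy}-1$. Now $\yy_{L_0}$ is independent of $\yy_{L_2\cup L_3}$, and $\yy_{L_0\cup L_1}$ is independent of $\yy_{L_3}$. Therefore, with covariances taken without complex conjugation,
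$$\cov(F_0F_1,F_2F_3)=\cov(F_0\xi_1,F_2F_3)=\cov(F_0\xi_1,\xi_2F_3).$$
Put $Z=|v_{L_2}^T\yy|\,|F_3|$, so that $|\xi_2F_3|\le|h|Z$. The last covariance has modulus at most
\begin{equation}\label{eq:dom}
|h|\,\EE\big[|F_0|\,Z\,|\xi_1|\big]+|h|\,\EE\big[|F_0|\,|\xi_1|\big]\,\EE Z.
\end{equation}
The variables $|F_0|$ and $Z$ do not depend on $h$. Each is the modulus of a product of at most two linear forms in $\yy$, so each is integrable. They are independent, so their product is integrable as well. Since $|\xi_1|\le2$ and $\xi_1\to0$, dominated convergence shows that \eqref{eq:dom} is $o(h)$. Hence
$$\mu_{ab}=\EE[F_0F_1]\,\EE[F_2F_3]+o(h),$$
with no error at $h=0$.

If $l\in L_3$, the first factor does not depend on $b$ and the second does not depend on $a$. So the numerator in \eqref{eq:quot} is $o(h)$. If $l\in L_0$, the second factor is close to $1$ and is the same for all $a,b$. It cancels in \eqref{eq:quot}, and what remains is the same formula at the point $\tau(h)_{L_0\cup L_1}$, up to $o(h)$. This proves \eqref{eq:claim}.
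\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:transfer}]
Put $I=B_G(i,m)$ and $I^+=B_G(i,m+3)$, so that $|I^+|\le n$. The shells
$$Y_j=B_H(k,4j)\setminus B_H(k,4j-4),\qquad j=1,\ldots,n+1,$$
are disjoint, and possibly empty. The subspaces $A^{-1}\RR^{Y_j}$ therefore form a direct sum, and at most $n$ of them meet $\RR^{I^+}$ nontrivially. Fix a shell $Y=Y_j$ with $A^{-1}\RR^Y\cap\RR^{I^+}=0$.

The map $t'\mapsto(A^{-T}t')_Y$ from $\RR^{[d]\setminus I^+}$ to $\RR^Y$ is surjective. Indeed, if $x\in\RR^Y$ is orthogonal to its image, then $A^{-1}x\in\RR^{I^+}$, so $x=0$. Consequently there is a linear map $t\mapsto t'$ from $\RR^I$ to $\RR^{[d]\setminus I^+}$ such that
$$\tau=A^{-T}(t+t')\quad\text{satisfies}\quad\tau_Y=0.$$
If $t$ is small, then so are $t'$ and $\tau$.

Let $z\in\RR^d$ be orthogonal to $W_k^\yy(4n+4)$, and define $f(t)=z^TAD_\sss(t)A^Te_k$ for small $t\in\RR^I$. For $v\in\RR^I$, Lemma \ref{lem:local}(2) and \eqref{eq:change} give
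\begin{align*}
f(t+hv)-f(t)&=z^TA\big(D_\sss(t+hv+t')-D_\sss(t+t')\big)A^Te_k\\
&=z^TD_\yy(\tau+hA^{-T}v)e_k-z^TD_\yy(\tau)e_k.
\end{align*}
By Lemma \ref{lem:shell}, restricting both arguments to $B_H(k,4j)$ changes this expression by $o(h)$. After the restriction both terms vanish, by the choice of $z$. Thus all directional derivatives of $f$ exist and vanish on a ball around the origin of $\RR^I$. It follows that $f(t)=f(0)=0$ there. Taking real and imaginary parts, we get $z^TASA^Te_k=0$ for all $S\in\cS_i^\sss(m)$.
\end{proof}

\section{Identifiability of the Mixing Matrix}\label{sec:matrix}

In this section, we prove the factorization \eqref{eq:intro} and show that its form cannot be improved. We then give versions for approximate zero restrictions and for random fields.

\subsection{Factorization through band matrices}

The following theorem is our main result.

\begin{thm}\label{thm:main}
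Let $\sss\in\RR^d$ have finite variances and dependency graph $G$. Let $A$ be invertible, and let $H$ be a dependency graph of $\yy=A\sss$. For every $\rho\ge0$, there are a permutation matrix $P$ and invertible matrices
$$M\in\cB_G(2\rho+4),\qquad N\in\cB_H\big(8\vol_G(\rho+3)+12\big)$$
such that
$$\rank\big(A-NPM^{-1}\big)\le g_\rho(\sss).$$
In particular, if $\sss$ is non-Gaussian at radius $\rho$, then $A=NPM^{-1}$.
\end{thm}

We need one more lemma, which uses only linear algebra.

\begin{lem}\label{lem:factor}
Let $W\subseteq\RR^d$ be spanned by a set $\mathcal W$. Suppose that each $w\in\mathcal W$ is supported in a ball of radius $a$ in $G$, and that $Aw$ is supported in a ball of radius $b$ in $H$. Then $A$ agrees on $W$ with $NPM^{-1}$, where $P$ is a permutation matrix and $M\in\cB_G(2a)$, $N\in\cB_H(2b)$ are invertible with no zero on their diagonals. If $W=\RR^d$, the columns of $M$ belong to $\mathcal W$.
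\end{lem}

\begin{proof}
Choose a basis $w_1,\ldots,w_q\in\mathcal W$ of $W$, and complete it with standard basis vectors to the columns of an invertible matrix $M_0$. Complete $Aw_1,\ldots,Aw_q$ in the same way to an invertible matrix $N_0$. Then $A=N_0M_0^{-1}$ on $W$.

A nonzero term in the expansion of $\det M_0$ gives a permutation matrix $P_1$ such that $M=M_0P_1$ has no zero on its diagonal. The support of column $j$ of $M$ contains $j$ and has diameter at most $2a$. Hence $M\in\cB_G(2a)$. We obtain $N=N_0P_2\in\cB_H(2b)$ in the same way, and we take $P=P_2^{-1}P_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $n=\vol_G(\rho+3)$. Let $\mathcal W$ consist of the vectors $w=SA^Te_k$, where $i,k\in[d]$ and $S\in\cS_i^\sss(\rho)$. Since $A$ is invertible, $\mathcal W$ spans $\sum_iW_i^\sss(\rho)$, which has codimension $g_\rho(\sss)$. By Proposition \ref{prop:transfer}, these vectors satisfy
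\begin{equation}\label{eq:double}
w\in W_i^\sss(\rho)\quad\text{and}\quad Aw\in W_k^\yy(4n+4).
\end{equation}
By Lemma \ref{lem:local}(1), we may apply Lemma \ref{lem:factor} with $a=\rho+2$ and $b=4n+6$.
\end{proof}

If $G$ and $H$ have no edges, then $M$ and $N$ are diagonal. With Proposition \ref{prop:defect}(1), we recover the identifiability of ICA for non-Gaussian sources. For graphs of bounded degree, we obtain the following characterization.

\begin{cor}\label{cor:iff}
For a family $\mathcal A$ of invertible matrices of arbitrary sizes, the following are equivalent:
\begin{enumerate}
\item There are $\Delta$ and $\rho$ with the following property. For each $A\in\mathcal A$ there is a vector $\sss$ such that $\sss$ and $A\sss$ have dependency graphs of maximum degree at most $\Delta$, and $\sss$ is non-Gaussian at radius $\rho$.
\item There is $K$ such that each $A\in\mathcal A$ equals $NM^{-1}$, where $M$ and $N$ have at most $K$ nonzero entries in every row and column.
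\end{enumerate}
\end{cor}

\begin{proof}
Theorem \ref{thm:main} gives $(1)\Rightarrow(2)$, after absorbing $P$ into $N$. Conversely, let $\zz$ have independent exponential entries and put $\sss=M\zz$, so that $A\sss=N\zz$. Joining two rows of $M$ when their supports meet gives a dependency graph of $\sss$ with degrees at most $K^2$. The same holds for $N$. Finally, $\kappa_3(\sss)=M\bullet\kappa_3(\zz)$ is concise, so $g_2(\sss)=0$.
\end{proof}

If $M\in\cB_G(a)$ and $N\in\cB_H(b)$, the same construction realizes $NPM^{-1}$ with the graph powers $G^{2a}$ and $H^{2b}$ as dependency graphs. For forests and grids there is also a statement that does not mention the defect.

\begin{cor}\label{cor:forest}
In Theorem \ref{thm:main}, let $G$ be a forest of maximum degree at most $\Delta$, or the nearest neighbour graph of a box in $\ZZ^n$. Suppose that $u^T\sss$ is non-Gaussian for all $u\neq0$. Then for every $\varepsilon>0$ we can achieve $\rank(A-NPM^{-1})\le\varepsilon d$, with bandwidths that depend only on $\varepsilon$ and on $\Delta$ or $n$, respectively.
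\end{cor}

\begin{proof}
For a forest, root every tree and put $m=\lceil1/\varepsilon\rceil$. Delete the vertices whose depth lies in the least populated residue class modulo $m$. Each remaining component lies within distance $m$ of its top vertex. For a box, put $m=\lceil n/\varepsilon\rceil$ and delete the least populated residue class in each coordinate. The remaining components have diameter at most $nm$. In both cases at most $\varepsilon d$ vertices are deleted, and Proposition \ref{prop:defect}(3) applies.
\end{proof}

The next two examples show that we can drop neither the inverse in \eqref{eq:intro} nor the locality in Definition \ref{def:defect}, even for vectors with identity covariance.

\begin{exmp}\label{ex:chain}
Let $M$ be upper bidiagonal, with its $2d-1$ entries nonzero and $\|M\|<1$. The positive definite tridiagonal matrix $M^TM$ has a reversed Cholesky factorization $N^TN$, where $N$ is lower bidiagonal. Then $Q=NM^{-1}$ is orthogonal. Let $\zz$ have independent standardized exponential entries, and let $\xx$ be an independent centered Gaussian vector with covariance $I_d-MM^T$. Put
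$$\sss=M\zz+\xx,\qquad\yy=Q\sss=N\zz+Q\xx.$$
The covariance of $Q\xx$ is $I_d-NN^T$. Both Gaussian covariances are tridiagonal, so the chain is a dependency graph of both $\sss$ and $\yy$. Both vectors have identity covariance and concise third cumulants. Yet the first row of $Q$ is a nonzero multiple of the first row of $M^{-1}$, so $y_1$ involves all $d$ sources.
\end{exmp}

\begin{exmp}\label{ex:global}
Let $Q$ be any orthogonal matrix, put $q(t)=\prod_jt_j(Qt)_j$, and consider
$$\phi(t)=e^{-\|t\|^2/2}+\varepsilon q(t)^2e^{-\|t\|^2/4}.$$
The second term vanishes at $0$, and it is the Fourier transform of a real polynomial times $e^{-\|x\|^2}$. So, for small $\varepsilon>0$, the function $\phi$ is the characteristic function of a vector $\sss$. Any $d-1$ entries of $\sss$, or of $Q\sss$, are independent standard Gaussians. Hence every connected graph is a dependency graph of both vectors. The function $\phi(t)e^{\|t\|^2/2}$ is not invariant under translation along any direction, so $\sss$ has no Gaussian component. Thus the absence of Gaussian components, by itself, does not restrict $Q$ at all.
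\end{exmp}

\subsection{Tensors with zeros given by a graph}

For tensors, the argument does not need Section \ref{sec:hess}, and the bandwidths do not depend on the degrees. The following result applies to every concise tensor. When $G=H$, it constrains the set $\mathcal G_T(\cV_G)=\{Q\in O(d)\mid Q\bullet T\in\cV_G\}$ studied in \cite{GS}.

\begin{thm}\label{thm:tensor}
Let $T\in\cV_G$ be concise of order $r\ge3$, and let $A$ be invertible with $A\bullet T\in\cV_H$. Then $A=NPM^{-1}$, where $P$ is a permutation matrix, $M\in\cB_G(2r-2)$ and $N\in\cB_H(2r-2)$.
\end{thm}

\begin{proof}
The columns of a slice $S$ of $T$ are supported in the ball of radius $r-1$ around any one of its fixed indices. The matrix $ASA^T$ is a linear combination of slices of $A\bullet T$, so it lies in $\cB_H(r-1)$. The vectors $SA^Te_k$ span $\RR^d$, and Lemma \ref{lem:factor} applies with $a=b=r-1$.
\end{proof}

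The matrix $Q$ of Example \ref{ex:chain} is not sparse. We now show that such matrices are close to sparse ones when $T$ is well conditioned, even if the zero restrictions on $Q\bullet T$ hold only approximately. We identify a tensor with its $d\times d^{r-1}$ flattening, and $\|\cdot\|$ is the operator norm.

\begin{thm}\label{thm:stable}
Let $G$ and $H$ have maximum degree at most $\Delta$. Let $T\in\cV_G$ have order $r\geq3$ and all $d$ singular values in $[\gamma,1]$, where $\gamma>0$. Let $Q$ be orthogonal, with $\|Q\bullet T-T'\|\le\delta$ for some $T'\in\cV_H$. Then for every $\varepsilon\in(0,1)$ there is a matrix $\widetilde Q$, with at most $C\varepsilon^{-C}$ nonzero entries in each row and column, such that
$$\|Q-\widetilde Q\|\le\varepsilon+C\delta.$$
The constant $C$ depends only on $\Delta$, $r$ and $\gamma$.
\end{thm}

\begin{proof}
We may assume that $\delta\le1$, so that $\|T'\|\le2$. The constant $C$ may change from line to line. Let $\nu$ be the larger of $\vol_G(r-1)$ and $\vol_H(r-1)$. Write $\|X\|_*$ for the largest absolute row or column sum of a matrix $X$. This norm is submultiplicative and dominates $\|X\|$.

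Put $\Gamma=TT^T\in\cB_G(2r-2)$ and $\Phi(X)=T'X^{\otimes(r-1)}T^T$. The flattening of $Q\bullet T$ is $QT(Q^T)^{\otimes(r-1)}$, so $\|\Phi(Q)-Q\Gamma\|\le\delta$. Let $X[k,j]$ be the submatrix of $X$ on $B_H(k,r-1)\times B_G(j,r-1)$. The zero patterns of $T$ and $T'$ give
\begin{equation}\label{eq:entry}
|\Phi(X)_{kj}|\le2\|X[k,j]\|^{r-1}.
\end{equation}
The rows and columns of $Q$ are unit vectors. Hence the sum of the squared Frobenius norms of $Q[k,j]$, over $j$ or over $k$, is at most $\nu^2$. Since $r\ge3$ and $\|Q[k,j]\|\le1$, we get $\|\Phi(Q)\|_*\le2\nu^2$.

We approximate $\Gamma^{-1}$ by a polynomial in $\Gamma$, as in \cite{DMS}. Fix $\eta\in(0,1)$, and put $p=\lceil\gamma^{-2}\log(1/\eta)\rceil$ and $R=\sum_{m=0}^{p-1}(I_d-\Gamma)^m$. Then $\|R\|\le\gamma^{-2}$ and $\|\Gamma R-I_d\|\le\eta$. Moreover, $R$ has at most $\nu^{2p}\le C\eta^{-C}$ nonzero entries in each row and column. Therefore $X=\Phi(Q)R$ satisfies
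$$\|X\|\le C,\qquad\|X-Q\|\le C(\delta+\eta),\qquad\|X\|_*\le C\eta^{-C}.$$
The first two bounds give $\|\Phi(X)-\Phi(Q)\|\le C(\delta+\eta)$.

Let $\alpha_{kj}$ be the sum of the absolute values of the entries of $X[k,j]$, and put $\Lambda=1+\nu^2\|X\|_*$. Then $\|\alpha\|_*\le\Lambda$, and \eqref{eq:entry} gives $|\Phi(X)_{kj}|\le C\alpha_{kj}^2$. Let $E$ be obtained from $\Phi(X)$ by setting to zero the entries with $\alpha_{kj}<\eta/\Lambda$. Then $\|E-\Phi(X)\|_*\le C\eta$, and $E$ has at most $\Lambda^2/\eta$ nonzero entries in each row and column. So $\widetilde Q=ER$ has at most $C\eta^{-C}$ such entries, and
$$\|\widetilde Q-Q\|\le\|E-\Phi(Q)\|\,\|R\|+\|X-Q\|\le C(\delta+\eta).$$
We finish by taking $\eta=\varepsilon/C$.
\end{proof}

If $\sss$ is centered with identity covariance, the conclusion means that each entry of $Q\sss$ is within $\varepsilon+C\delta$, in $L^2$, of a combination of at most $C\varepsilon^{-C}$ sources.

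\subsection{Finitely dependent random fields}

A random field on $\ZZ^n$ is \emph{finitely dependent} if, for some $m$, any two subfamilies at distance greater than $m$ are independent. For a non-Gaussian i.i.d.\ input, a linear filter is classically identifiable up to shift and scale \cite{Cheng}. The next result describes the ambiguity for finitely dependent inputs. Here ordinary non-Gaussianity is enough.

\begin{thm}\label{thm:filter}
Let $\sss$ be a centered, finitely dependent, non-Gaussian random field on $\ZZ^n$ with bounded variances. Let $a\in\ell^2(\ZZ^n)$ be a real filter whose Fourier series $\hat a$ is bounded and bounded away from zero. If $a*\sss$ is finitely dependent, then $a*q=p$ for some nonzero finitely supported $p$ and $q$. That is, $\hat a$ is a quotient of trigonometric polynomials.
\end{thm}

\begin{proof}
Convolution by $a$ is a bounded invertible operator $A$ on $\ell^2$. The fields $\sss$ and $\yy=A\sss$ have dependency graphs $G$ and $H$ of bounded degree, which we may take to be connected. The covariance of $\sss$ is a band matrix with bounded entries. So $t\mapsto t^T\sss$ extends to a bounded map from $\ell^2$ to $L^2$, and $\tau^T\yy=(A^T\tau)^T\sss$. Hence $\psi_\sss$ and $\psi_\yy$ are defined near the origin of $\ell^2$, their Hessians are bounded bilinear forms, and \eqref{eq:change} holds.

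Lemmas \ref{lem:local} and \ref{lem:shell} concern single entries, and their proofs are unchanged. The proof of Proposition \ref{prop:transfer} is also unchanged when $z=e_l$ with $l$ far from $k$, because all balls and shells are finite. Thus every $S\in\cS^\sss_i(m)$ has finitely many nonzero entries, and every column of $ASA^T$ is finitely supported.

Some finite subvector of $\sss$ is non-Gaussian, so $S\ne0$ for some such $S$. The vectors $A^Te_k$ have dense span, so $q=SA^Te_k\ne0$ for some $k$. Both $q$ and $p=Aq$ are nonzero and finitely supported.
\end{proof}

Conversely, every such rational filter occurs, since it maps $q*\zz$ to $p*\zz$ for a centered non-Gaussian i.i.d.\ field $\zz$.

\section{Identifiability of the Dependency Graph}\label{sec:graph}

In this section, we ask what the permutation $P$ preserves. Some irreducibility assumption is needed, as it is for independent subspaces \cite{GT}. The following example shows that it is not enough to exclude a global decomposition into independent parts.

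\begin{exmp}\label{ex:trees}
Let $z_0,\ldots,z_d$ be independent exponential variables. For a tree on $\{0,\ldots,d\}$, the $d$ differences $z_a-z_b$ along its edges have the line graph of the tree as a dependency graph. They form a basis of the combinations whose coefficients sum to zero, so any two trees give vectors related by an invertible matrix. A path gives a graph of diameter $d-1$, while a balanced binary tree gives diameter $O(\log d)$.

Still, no invertible image of these vectors splits into two independent subvectors. By the Darmois--Skitovich theorem (see \cite{Comon}), the two subvectors would involve disjoint sets of the $z_a$. They would then span a space of dimension at most $d-1$.
\end{exmp}

A \emph{splitting} of a space $\cS$ of symmetric matrices is a decomposition $\RR^d=U\oplus U'$ such that every $S\in\cS$ is the sum of a symmetric matrix with columns in $U$ and one with columns in $U'$. If $\sss$ is the sum of two independent vectors with values in $U$ and $U'$, then this decomposition splits every $\cS^\sss_i(m)$. We exclude such splittings locally, except near the boundary of each ball.

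\begin{defn}\label{def:irr}
Let $\rho\ge1$. A vector $\sss$ with dependency graph $G$ is \emph{irreducible at radius $\rho$} if $g_\rho(\sss)=0$ and, for all $m\ge\rho$ and all adjacent $i,j$, the following holds. The space $W_i^\sss(m)$ is nonzero, and $W_i^\sss(m)+W_j^\sss(m)$ lies in a single summand of every splitting of $\cS_i^\sss(2m)$.
\end{defn}

Proposition \ref{prop:refl} below gives a simple sufficient condition. The main result of this section is the following.

\begin{thm}\label{thm:graph}
Let $\sss$ have a dependency graph $G$ of maximum degree at most $\Delta$, and let it be irreducible at radius $\rho$. Let $A$ be invertible, and let $H$ be any dependency graph of $\yy=A\sss$. Then the factorization $A=NPM^{-1}$ of Theorem \ref{thm:main} can be chosen so that the permutation $\pi$ given by $Pe_j=e_{\pi(j)}$ satisfies
$$\dist_H(\pi(i),\pi(j))\le L\dist_G(i,j)\qquad\text{for all }i,j.$$
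If $H$ also has maximum degree at most $\Delta$ and $\yy$ is irreducible at radius $\rho$, then moreover
$$\dist_G(i,j)\le L\dist_H(\pi(i),\pi(j))\qquad\text{for all }i,j.$$
The constant $L$ depends only on $\Delta$ and $\rho$.
\end{thm}

The proof rests on the following lemma.

\begin{lem}\label{lem:walk}
Let $\sss$ be irreducible at radius $\rho$, and let $H$ be a dependency graph of $A\sss$. Let $m\ge\rho$, $n=\vol_G(2m+3)$ and $b=4n+6$. Suppose that $i$ and $i'$ are joined by a walk of length $\ell\ge1$ in $G$. If $w\in W_i^\sss(m)$ and $w'\in W_{i'}^\sss(m)$, then
$$\dist_H(x,x')\le3bn\ell\qquad\text{for all }x\in\supp Aw,\ x'\in\supp Aw'.$$
\end{lem}

\begin{proof}
Let $Z_i$ be the union of the supports of the vectors in $AW_i^\sss(m)$. These sets are nonempty along the walk. By the triangle inequality, it suffices to show that $Z_i\cup Z_j$ has diameter at most $3bn$ in $H$ whenever $i$ and $j$ are adjacent in $G$.

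Let $Z\supseteq Z_i$ be the union of the supports of the vectors in $AW_i^\sss(2m)$. For $S\in\cS_i^\sss(2m)$, the matrix $ASA^T$ vanishes outside $Z\times Z$. It lies in $\cB_H(b)$ by Proposition \ref{prop:transfer} and Lemma \ref{lem:local}(1). The columns of these matrices span $AW_i^\sss(2m)$, which has dimension at most $n$. Choosing a basis among them shows that $Z$ is covered by at most $n$ balls of radius $b$.

Join two points of $Z$ when their distance is at most $b$, and let $C$ be a component that meets $Z_i$. The diameter of $C$ is at most $3bn$. Indeed, along a path in $C$ we may jump to the last point of the path in the current ball, at cost at most $2b$, and then take one more step, at cost at most $b$. In this way each ball is used at most once.

All the matrices $ASA^T$ are block diagonal with respect to $C$ and its complement. Therefore $U=A^{-1}\RR^C$ and $U'=A^{-1}\RR^{[d]\setminus C}$ form a splitting of $\cS_i^\sss(2m)$. Since $C$ meets $Z_i$, the space $W_i^\sss(m)$ does not lie in $U'$. Irreducibility gives $W_i^\sss(m)+W_j^\sss(m)\subseteq U$, that is, $Z_i\cup Z_j\subseteq C$.
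\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graph}]
Take the factorization constructed in the proof of Theorem \ref{thm:main}, and let $w_j$ be column $j$ of $M$. Since $AM=NP$, the vector $Aw_j$ is column $\pi(j)$ of $N$. The diagonals of $M$ and $N$ have no zeros, so
$$j\in\supp w_j\quad\text{and}\quad\pi(j)\in\supp Aw_j.$$
Put $m=\max\{\rho,4\vol_G(\rho+3)+4\}$. By \eqref{eq:double}, there are vertices $c(j)$ and $k(j)$ with $w_j\in W^\sss_{c(j)}(\rho)$ and $Aw_j\in W^\yy_{k(j)}(m)$. Lemma \ref{lem:local}(1) gives
$$\dist_G(j,c(j))\le\rho+2,\qquad\dist_H(\pi(j),k(j))\le m+2.$$

If $j$ and $j'$ are adjacent in $G$, then $c(j)$ and $c(j')$ are joined by a walk of length between $1$ and $2\rho+5$. Lemma \ref{lem:walk}, at radius $\rho$, bounds $\dist_H(\pi(j),\pi(j'))$ in terms of $\Delta$ and $\rho$. Summing along a shortest path gives the first inequality.

If $\pi(j)$ and $\pi(j')$ are adjacent in $H$, then $k(j)$ and $k(j')$ are joined by a walk of length between $1$ and $2m+5$. Under the additional hypotheses, we apply Lemma \ref{lem:walk} at radius $m$ to $\yy$, the matrix $A^{-1}$ and the vectors $Aw_j$, $Aw_{j'}$. This bounds $\dist_G(j,j')$ in terms of $\Delta$ and $\rho$, and the second inequality follows.
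\end{proof}

We close with a class of irreducible sources. Following \cite{MZ}, a tensor is \emph{reflectionally invariant} if every index of a nonzero entry occurs an even number of times.

\begin{prop}\label{prop:refl}
Let $\sss$ have fourth moments and a dependency graph $G$ whose components have at least three vertices. If $\kappa_4(\sss)$ is reflectionally invariant and $\kappa_4(\sss)_{aabb}\ne0$ for every edge $ab$, then $\sss$ is irreducible at radius $3$.
\end{prop}

\begin{proof}
For an edge $ab$, the slice of $\kappa_4(\sss)$ with fixed indices $a,b$ is a nonzero multiple of $S_{ab}=e_ae_b^T+e_be_a^T$. As in Proposition \ref{prop:defect}(2), it lies in $\cS_i^\sss(m)$ whenever $a,b\in B_G(i,m)$. Hence $e_i\in W_i^\sss(m)$ for $m\ge1$, and $g_3(\sss)=0$.

Let $m\ge3$ and $B=B_G(i,2m)$. Given a splitting $U\oplus U'$ of $\cS_i^\sss(2m)$, let $\Pi$ be the projection onto $U$ along $U'$. For each edge $ab$ in $B$, the matrix $\Pi S_{ab}$ is symmetric. It follows that $\Pi$ preserves $\RR^{\{a,b\}}$ and that $\Pi_{aa}=\Pi_{bb}$. Since $B$ is connected, $\Pi_{aa}$ takes the same value $\lambda$ for all $a\in B$.

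Some $a\in B$ has two neighbours in $B$. Then $e_a$ spans the intersection of two invariant planes, so $\lambda\in\{0,1\}$. On the plane of each edge, $\Pi$ is a projection of trace $2\lambda$, so it is $\lambda$ times the identity. Thus $\RR^B$ lies in one summand. For $j$ adjacent to $i$, it contains $W_i^\sss(m)+W_j^\sss(m)$ by Lemma \ref{lem:local}(1), because $m+3\le2m$.
\end{proof}

\begin{exmp}
Let $G$ be as in Proposition \ref{prop:refl}, and consider the following instance of topographic ICA \cite{HHI}:
$$s_i=z_i\Big(\sum_{e\ni i}\omega_e\Big)^{1/2}.$$
Here the $z_i$ are standard Gaussian, the edge variables $\omega_e$ are positive, bounded and nonconstant, and all of them are independent. Then $\kappa_4(\sss)$ is reflectionally invariant and $\kappa_4(\sss)_{aabb}=\var(\omega_{ab})$ on each edge. So $\sss$ is irreducible at radius $3$.

If $G$ is the $q\times q$ grid, listing the sources row by row gives a $q$-dependent sequence. By Theorem \ref{thm:graph}, no invertible linear transformation improves this range by more than a constant factor. Indeed, if $A\sss$ is an $m$-dependent sequence, then comparing diameters gives $(q^2-1)/m\le2L(q-1)$. Hence $m\ge(q+1)/(2L)$, where $L$ does not depend on $q$.
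\end{exmp}

\end{document}
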